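\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\begin{document}

\title{When not to replace: a short proof of the Naiman--Torcaso theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling with unequal probabilities need not become more accurate when repeated draws are
forbidden. Naiman and Torcaso considered schemes without replacement whose pair
probabilities are affine in the selection probabilities. Their main theorem says that, in a
population of size $N,$ such a scheme is at least as accurate as sampling with replacement
if every two selection probabilities add up to at least $(3N-2)/(2N(N-1)).$ We prove this by
a two-line calculation that writes the gain in variance as a sum of squares, with one
coefficient for each inequality in the hypothesis. We also give short proofs of their result
for $N=3$ and of their counterexample, and we show that the constant is asymptotically best
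possible.
\end{abstract}

\noindent
{\bf 1. Introduction.}

When all members of a finite population are equally likely to be drawn, putting them back
cannot lower the variance of the sample mean. One textbook argument centers the population
values at zero and observes that the values left after a draw add up to minus the value
drawn. Two draws therefore have nonpositive covariance.

With unequal probabilities the sample mean gives way to the Horvitz--Thompson estimator
\cite{HT}, and the outcome depends on the scheme. An eigenvalue criterion and general
sufficient conditions appear in \cite{Gabler}. Pivotal sampling is treated in \cite{CR},
which also has references for other schemes.

Naiman and Torcaso \cite{NT} study schemes in which the probability of a pair is an affine
function of the sum of its two marginal probabilities. These include Midzuno's scheme
\cite{Midzuno}, and they are closely related to the linear designs of \cite{BGT}. For
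Midzuno's scheme the comparison with replacement goes back, as we recall it, to Rao
\cite{Rao}, a paper we have not been able to consult. The main theorem of \cite{NT},
Theorem 2 both there and here, gives a polytope of marginal distributions on which
replacement never helps. The argument there passes to an auxiliary matrix of order $N-1,$
splits it into rank one, constant and diagonal parts, and estimates their eigenvalues
relative to the uniform case. We know of no other proof.

Our proof extends the textbook argument instead. After centering, the expected product of
two draws is a negative multiple of a weighted sum of squared differences, and the
hypothesis says exactly that the weights are nonnegative. Rescaling and centering are also
the first steps in Lemma 1 of \cite{NT}, and the use of squared differences to express a
sampling variance is due to Sen \cite{Sen} and to Yates and Grundy \cite{YG}. What we add is
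the choice of weights. None of the proofs below relies on a cited result.

Section 2 reduces the comparison to the sign of a covariance, and Section 3 defines the
schemes. Section 4 proves the main theorem, together with its companion for $N=3.$
Section 5, which the main theorem does not need, gives examples outside the polytope.
We close with a few comments in Section 6.

\bigskip
\noindent
{\bf 2. Sampling preliminaries}

Let $N\geq 3.$ Individual $u\in\{1,\ldots,N\}$ carries a real value $x_u$ and a selection
probability $p_u,$ where $\sum_u p_u=1.$ The estimator divides by the $p_u,$ so probability
vectors ${\bf p}=(p_1,\ldots,p_N)$ are understood to have positive entries. The two smallest
entries are written $p_{(1)}$ and $p_{(2)}.$

Consider draws $I_1,\ldots,I_n,$ with $n\geq 2,$ such that $P[I_i=u]=p_u$ for all $i,$ and
$P[I_i=u,I_j=v]=\delta_{uv}$ for all $i\neq j.$ Put $y_u=x_u/p_u$ and $Y_i=y_{I_i}.$ The
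Horvitz--Thompson estimator of the population mean is $\hat\mu=(Y_1+\cdots+Y_n)/(nN).$
Write $\hat\mu_{\rm rep}$ for the same estimator under sampling with replacement, that is,
under independent draws from ${\bf p}.$ Expanding the variance of a sum gives
\begin{equation}
\label{variance}
\textrm{Var}(\hat\mu)-\textrm{Var}(\hat\mu_{\rm rep})
=\frac{n-1}{nN^2}\,\textrm{Cov}(Y_1,Y_2).
\end{equation}
The results of \cite{NT} are stated for the $N\times N$ matrix
$\Psi=\big(1-\delta_{uv}/(p_up_v)\big),$ whose quadratic form is
\begin{equation}
\label{form}
{\bf x}\Psi{\bf x}^t=(E[Y_1])^2-E[Y_1Y_2]=-\textrm{Cov}(Y_1,Y_2).
\end{equation}
Adding a constant to all the $y_u$ does not change the covariance. Hence \emph{to prove
that $\Psi$ is positive semidefinite, it is enough to show that every ${\bf y}$ can be
shifted by a constant so that $E[Y_1Y_2]\leq 0.$}

\bigskip
\noindent
{\bf 3. Schemes with affine bivariate marginals}

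Following \cite{NT}, let ${\cal D}_{N,n}({\bf p})$ be the set of distributions of
$I_1,\ldots,I_n$ as above for which $\delta_{uu}=0$ and
\begin{equation}
\label{affine}
\delta_{uv}=\frac{1}{N-2}\left(p_u+p_v-\frac{1}{N-1}\right)
\quad\textrm{for } u\neq v,
\end{equation}
and let $\Psi_N({\bf p})$ be the matrix $\Psi$ formed from these $\delta_{uv}.$
The symmetric array $(\delta_{uv})$ has row sums
$$
\sum_{v\neq u}\delta_{uv}=\frac{(N-1)p_u+(1-p_u)-1}{N-2}=p_u.
$$
So it is the distribution of a pair $I_1,I_2$ with marginals ${\bf p}$ exactly when
$p_{(1)}+p_{(2)}\geq 1/(N-1).$ This inequality holds in each of the theorems below, so
(\ref{form}) applies to all of them.

\bigskip
\noindent
{\bf 4. Main results}

For three individuals we center the $y_u$ at their median.

\medskip
{\bf Theorem 1} (\cite{NT}, Theorem 1). If $N=3$ and $p_{(1)}+p_{(2)}\geq 1/2,$ then
$\Psi_3({\bf p})$ is positive semidefinite.

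\medskip
{\bf Proof.} Shift so that the median of $y_1,y_2,y_3$ is zero. Then $y_uy_v\leq 0$ whenever
$u\neq v,$ and so $E[Y_1Y_2]\leq 0.$ $~~\Box$

\medskip
For general $N$ we center them at their unweighted mean.

\medskip
{\bf Theorem 2} (\cite{NT}, Theorem 2). The matrix $\Psi_N({\bf p})$ is positive
semidefinite whenever $p_{(1)}+p_{(2)}\geq c,$ where
$$
c=\frac{3N-2}{2N(N-1)}=\frac1N+\frac{1}{2(N-1)}.
$$

{\bf Proof.} Shift so that $\sum_u y_u=0,$ and put $S=\sum_u y_u^2$ and
$q_u=p_u-\frac{1}{2(N-1)}.$ For $u\neq v$ we have $(N-2)\delta_{uv}=q_u+q_v,$ so
\begin{equation}
\label{first}
(N-2)\,E[Y_1Y_2]=2\sum_u q_uy_u\sum_{v\neq u}y_v=-2\sum_u q_uy_u^2.
\end{equation}
Since $\sum_v(y_u-y_v)^2=Ny_u^2+S,$ we also have
\begin{equation}
\label{second}
\sum_{u<v}(p_u+p_v-c)(y_u-y_v)^2
=\sum_u\Big(p_u-\frac c2\Big)(Ny_u^2+S)=N\sum_u q_uy_u^2,
\end{equation}
because the total coefficient of $y_u^2$ in the middle expression is $Np_u+1-Nc=Nq_u.$
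By hypothesis, every term on the left of (\ref{second}) is nonnegative. Thus (\ref{first})
gives $E[Y_1Y_2]\leq 0.$ $~~\Box$

\medskip
By (\ref{variance}) and (\ref{form}), the two theorems have the following consequence.

\medskip
{\bf Corollary 1} (\cite{NT}, Corollaries 1 and 2). Under the hypothesis of either theorem,
$\textrm{Var}(\hat\mu)\leq\textrm{Var}(\hat\mu_{\rm rep})$ for every $n\geq 2,$ every
distribution in ${\cal D}_{N,n}({\bf p})$ and every ${\bf x}\in\mathbb{R}^N.$

\medskip
{\bf Remark 1.} With $\bar y=\frac1N\sum_u y_u,$ equations (\ref{form}), (\ref{first}) and
(\ref{second}) combine into the identity
$$
{\bf x}\Psi_N({\bf p}){\bf x}^t=\Big(\sum_u p_uy_u-\bar y\Big)^2
+\frac{2}{N(N-2)}\sum_{u<v}(p_u+p_v-c)(y_u-y_v)^2.
$$
The Sen--Yates--Grundy expression for the same quantity is
$\sum_{u<v}(\delta_{uv}-p_up_v)(y_u-y_v)^2.$ It does not yield Theorem 2 term by term: when
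$p_u=p_v=c/2,$ as the hypothesis allows, its weight $\delta_{uv}-p_up_v$ equals
$-\big(\frac{N-2}{4N(N-1)}\big)^2.$

\medskip
{\bf Remark 2.} If all the $q_u$ are nonnegative, as they are in Midzuno's scheme, then
(\ref{first}) alone gives the conclusion. Theorem 2 also allows a negative $q_u,$ for
example when $p_1=1/(2N)$ and the other probabilities are equal.

\medskip
{\bf Remark 3.} In the arXiv version of \cite{NT}, the proof of Theorem 2 takes the least
eigenvalue of a matrix of order $N-1$ with all entries equal to $a\leq 0$ to be $a.$ That
eigenvalue is $(N-1)a,$ so the estimate as printed has a gap. The proof above confirms the
theorem with its stated constant, including the case $p_{(1)}+p_{(2)}=c.$

\bigskip
\noindent
{\bf 5. Schemes for which replacement is better}

Once $N>3,$ the existence of the scheme no longer guarantees the conclusion. The next
example is established in \cite{NT} by solving for an eigenvalue. An explicit test vector
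is enough.

\medskip
{\bf Theorem 3} (\cite{NT}, Theorem 7). If $N>3$ and
${\bf p}=(N+1,3,\ldots,3,1)/(4(N-1)),$ then $\Psi_N({\bf p})$ has a negative eigenvalue.

\medskip
{\bf Proof.} Take ${\bf y}=(0,1,\ldots,1,-3(N-2)),$ so that $E[Y_1]=0.$ Since $y_1=0$ and
$\delta_{uN}=0$ for $1<u<N,$ only the $(N-2)(N-3)$ ordered pairs of distinct elements of
$\{2,\ldots,N-1\}$ contribute to $E[Y_1Y_2].$ Each has probability $1/(2(N-1)(N-2)),$ and
therefore
$$
\textrm{Cov}(Y_1,Y_2)=\frac{N-3}{2(N-1)}>0.~~\Box
$$

The hypothesis of Theorem 2 can be written
$(N-1)(p_{(1)}+p_{(2)})\geq\frac32-\frac1N.$ Equation (\ref{first}) shows that no smaller
number can take the place of $\frac32$ for all $N.$

\medskip
{\bf Theorem 4.} Fix $1\leq\theta<3/2.$ For all large $N$ there is a probability vector
${\bf p}$ with $(N-1)(p_{(1)}+p_{(2)})=\theta$ such that $\Psi_N({\bf p})$ has a negative
eigenvalue.

\medskip
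{\bf Proof.} Put $\alpha=\theta/3<1/2$ and $t=\alpha/(1-2\alpha),$ and take
$$
{\bf p}=\Big(p_1,\frac{2\alpha}{N-1},\ldots,\frac{2\alpha}{N-1},\frac{\alpha}{N-1}\Big),
\qquad {\bf y}=(-t,1,\ldots,1,t-N+2),
$$
with $p_1$ chosen to make the probabilities add up to 1. As $N\to\infty$ we have
$p_1\to 1-2\alpha>0,$ so $(N-1)(p_{(1)}+p_{(2)})=\theta$ for large $N,$ and
$$
E[Y_1]\to -t(1-2\alpha)+2\alpha-\alpha=0.
$$
The $y_u$ add up to zero, and (\ref{first}) did not use the hypothesis of Theorem 2, so it
applies here. The terms of $\sum_u q_uy_u^2$ with $u<N$ have a bounded sum, while
$q_Ny_N^2/(N-2)\to\alpha-\frac12.$ Hence
$\textrm{Cov}(Y_1,Y_2)\to 1-2\alpha>0.$ $~~\Box$

\bigskip
\noindent
{\bf 6. Conclusions.}

The theorem of Naiman and Torcaso follows from the centering argument for simple random
sampling and one further identity, (\ref{second}). That identity also accounts for their
polytope, whose defining inequalities $p_u+p_v-c\geq 0$ appear as the weights of the
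squares. By (\ref{affine}) they are equivalent to $\delta_{uv}\geq 1/(2N(N-1)).$ Thus an
affine scheme is at least as accurate as sampling with replacement whenever it gives every
pair at least half the probability that simple random sampling would. By Theorem 4, no
smaller fraction works for all $N.$

\end{document}
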